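\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Projection Filtering: The Optimal Competitive Ratio for\\ Bandits with Vector Costs under Arbitrary Monotone Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
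\maketitle

\begin{abstract}
In bandits with vector costs, an adversary gives each of $n$ actions a cost in each of $d$ objectives. The learner is judged by a norm of its total cost, relative to the best fixed distribution over actions. Polylogarithmic competitive ratios are known for symmetric norms. Arbitrary monotone norms arise once different groups weigh the objectives differently. For them the known ratio is $O(\sqrt d)$, and the method of supermodular surrogates cannot improve it.

We determine the optimal ratio: it is $\min\{n,d^{1/4}\}$, up to factors polylogarithmic in $n$. Our algorithm uses no surrogate norm. It projects onto a target set and uses the resulting linear aggregations to remove weight from actions. A separation lemma from the theory of partial concept classes then controls the cost charged to weight that is later removed. The guarantee holds under bandit feedback, without knowledge of the optimum, and with an additive term of order $\sqrt T$. A simpler variant runs in polynomial time given a projection oracle and has ratio $\widetilde O(d^{1/3})$. The matching lower bound holds even if the learner sees the costs before acting.
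\end{abstract}

\section{Introduction}

A system that makes repeated decisions usually pays for them in several currencies, such as latency, safety violations, and errors on different kinds of request. \citet{KS20} formalized this as online learning with vector costs. In round $t$ the learner picks one of $n$ actions and receives a cost vector in $[0,1]^d$. After $T$ rounds it pays a norm of the sum of these vectors. Against an adversary, vanishing regret is impossible even for the $\ell_\infty$ norm. The goal is therefore a small \emph{competitive ratio} $\alpha$:
\[
\|\text{total cost of the learner}\|\le \alpha\cdot\OPT+o(T),
\]
where $\OPT$ is the value of the best fixed distribution over actions.

\paragraph{General Aggregation Problem}
The ratio is $O(\min\{p,\log d\})$ for $\ell_p$ norms \citep{KS20} and $O(\log^2 d)$ for symmetric norms \citep{KMS23}. Symmetry is a strong restriction. If several groups of users have their own weights on the objectives and we want to satisfy all of them, the aggregation is a monotone norm with no symmetry at all.

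Every monotone norm is within a factor $\sqrt d$ of a weighted $\ell_2$ norm, by John's theorem, so the ratio $O(\sqrt d)$ is always available. To our knowledge, no better dependence on $d$ was known. The main general method approximates the norm by one whose $p$-th power is supermodular, and pays $p$ times the distortion. \citet[Lemma 1.11]{KMS24} exhibit monotone norms for which this product must be $\Omega(\sqrt d)$, and they ask for other ways to handle general norms. This leads to the first question.

\begin{center}
\textbf{\textit{Question 1: Can one beat the ratio $\sqrt d$ for every monotone norm?}}
\end{center}

Our projection step resembles an idea of \citet{XS25} in multi-objective alignment. They encode a non-linear aggregation as a convex target set, project the current vector onto that set, and use the projection direction as a linear aggregation. This needs no approximation of the aggregation, which makes it a natural way around the obstacle above.

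In their setting the rewards are fixed, so each direction can be optimized as it arrives. Against an adversary, an action that looked good can turn out to have been bad. We therefore project a different point: the cost that our \emph{current} mixture would have paid if we had played it from the start. The direction scores the past of every action, and we remove weight in proportion to the score. What remains is to control the cost charged to weight before its removal.

\paragraph{Optimal Ratio Problem}
The lower bound known for this problem is $\Omega(\log d)$, from the $\ell_\infty$ norm \citep{KS20}. It leaves open whether general norms are harder than symmetric ones at all.

\begin{center}
\textbf{\textit{Question 2: What is the optimal ratio as a function of $n$ and $d$?}}
\end{center}

We answer both questions. Our contributions are as follows.
\begin{itemize}
\item For every monotone norm we give an algorithm with ratio $O(d^{1/4}\log^4(2d)\log^2 n)$. It works under bandit feedback and against adaptive adversaries, and it does not need to know $\OPT$.
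\item We construct a monotone norm that forces the ratio $\Omega(\min\{n,(d/\log d)^{1/4}\})$. With an elementary $O(n\log n)$ upper bound, this shows that the optimal ratio is $\min\{n,d^{1/4}\}$ up to powers of $\log n$. For $d\le n\le\mathrm{poly}(d)$ it is $\widetilde\Theta(d^{1/4})$.
\item The optimal algorithm does not run in polynomial time. A variant with ratio $O(d^{1/3}\log^2(2d)\log^2 n)$ does, given Euclidean projections onto the unit ball and a one-time rescaling of the coordinates.
\end{itemize}

\section{Related Works}

\paragraph{Vector Costs}
\citet{EKMM09} introduced online learning with global costs, where each action loads only its own coordinate and vanishing regret is possible. \citet{ISSS19} studied competitive ratios for adversarial bandits with knapsacks. The closest works to ours are \citet{KS20,KMS23,KMS24}, which are compared in Table~\ref{tab:comparison}.

More recently, \citet{KMPS26} analyzed online algorithms by posterior matching, including load balancing under $p$-supermodular norms. Online load balancing under symmetric norms is treated in \citep{Sym26}. In online load balancing the benchmark may change its choice in every round. Our upper bound relies on the benchmark being one distribution over $n$ actions, and makes no claim about that problem.

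\paragraph{Target Sets and Projection}
Steering a vector toward a convex set along the projection direction is due to \citet{Bla56}. \citet{YTZS21} used it in multi-objective reinforcement learning. \citet{XS25} used it to reduce non-linear and multi-group aggregation to linear aggregation, and we state our reweighting step in their language of target sets.

\paragraph{Other Tools}
Removing weight in proportion to a score, so that a hidden good part loses less than the whole, is the filtering method of robust statistics \citep{DKKLMS16,SCV18}. Lemma~\ref{lem:cuts} is a form of the disambiguation theorem of \citet{AHHM21}, which is closely related to the clique versus independent set protocol of \citet{Yan91}. Lemma~\ref{lem:scale} is the finite-dimensional factorization of \citet{Loz69}. We also use the product update of \citet{CMS07} and the importance weighting of \citet{ACFS02}. Our lower bound labels a tree with random codewords, in the spirit of tree codes \citep{Sch96}. Polynomial losses caused by nested structure were found earlier for online graph problems \citep{BFL96} and for martingale inequalities in Banach lattices \citep{Qiu12}.

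\begin{table}[t]\centering\small
\caption{Competitive ratios for bandits with vector costs, with $n$ actions and $d\ge2$ objectives.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & Norms & Ratio\\
\midrule
\citet{KS20} & $\ell_p$ & $O(\min\{p,\log d\})$\\
\citet{KMS23} & symmetric & $O(\log^2 d)$\\
\citet{KMS24} & Orlicz & $O(\log d)$\\
Weighted $\ell_2$ surrogate & all monotone & $O(\sqrt d)$\\
\midrule
This work, polynomial time & all monotone & $O(d^{1/3}\log^2 d\,\log^2 n)$\\
This work & all monotone & $O(\min\{n\log n,\ d^{1/4}\log^4 d\,\log^2 n\})$\\
This work, lower bound & worst monotone & $\Omega(\min\{n,(d/\log d)^{1/4}\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}

We write $\Delta_n$ for the probability simplex, $e_i$ for a standard basis vector and $\one$ for the all-ones vector. Inequalities between vectors or matrices are entrywise. The symbol $\log$ has base $2$, and $O(\cdot)$ hides only universal constants. Throughout, $n\ge2$.

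A norm $\|\cdot\|$ on $\RR^d$ is \emph{monotone} if $|y|\le|z|$ implies $\|y\|\le\|z\|$. Let
\[
\cA=\{a\in\RR^d_+:\ \ip ay\le\|y\|\text{ for all }y\ge0\}.
\]
Then $\|y\|=\max_{a\in\cA}\ip ay$ for $y\ge0$. Each $a\in\cA$ is a linear aggregation of the objectives.

\subsection{Learning with Vector Costs}

The norm is known to the learner. In round $t$ the adversary chooses $C_t\in[0,1]^{d\times n}$. Simultaneously the learner draws an action $j_t$, and it then observes only $C_te_{j_t}$. The benchmark is
\[
\OPT=\min_{x\in\Delta_n}\Big\|\sum_{t=1}^TC_tx\Big\|.
\]
The \emph{optimal ratio} $\alpha^*(n,d)$ is the infimum of all $\alpha$ with the following property. For every monotone norm on $\RR^d$, some algorithm guarantees $\EE\|\sum_tC_te_{j_t}\|\le\alpha\,\OPT+o(T)$, uniformly over cost sequences fixed in advance.

The two multi-group goals of \citet{XS25} have direct analogues for costs.

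\begin{example}[Consensus]
Group $g$ measures cost by a weighted $\ell_p$ norm $N_g$ and tolerates the level $c_g$. The intersection of the groups' acceptable sets is the unit ball of the monotone norm $\max_gN_g(y)/c_g$. With enough groups, such norms approximate any monotone norm.
\end{example}

\begin{example}[Malfare]
For $\zeta_g>0$ and $q\ge1$, the malfare $(\sum_g\zeta_gN_g(y)^q)^{1/q}$ is a monotone norm. So is any deeper hierarchy of such means. Our ratio depends on neither the number of groups nor the depth.
\end{example}

\subsection{Target Set and Direction}

By Lemma~\ref{lem:scale}, we can rescale the coordinates so that
\begin{equation}\label{eq:norm}
\|y\|\le\|y\|_\infty\qquad\text{and}\qquad\|y\|_1\le d\,\|y\|\qquad\text{for all }y.
\end{equation}
The target set is $W=\{y:\|y\|\le1/2\}$, and $\Pi_W$ is the Euclidean projection onto it. For $y\ge0$ outside $W$, define
\[
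\mathrm{Dir}(y)=\frac{y-\Pi_W(y)}{2\ip{y-\Pi_W(y)}{\Pi_W(y)}}.
\]
Lemma~\ref{lem:dir} shows that $\mathrm{Dir}(y)\in\cA$ and $\ip{\mathrm{Dir}(y)}{y}\ge1/2$.

\section{Algorithm for a Single Epoch}\label{sec:epoch}

We first treat a sub-problem with full information: the learner plays a distribution $x_t$ and then sees all of $C_t$. In this section we assume \eqref{eq:norm}, and that the costs are nonnegative with
\begin{equation}\label{eq:small}
\|C_te_j\|_1\le1/4\qquad\text{for all }t,j.
\end{equation}

Fix $\nu\in\{3,4\}$. The value $\nu=4$ gives the optimal algorithm and $\nu=3$ the polynomial-time one. Let $m\ge9$ be the least integer with $2^{\nu m}\ge d$, and set
\[
\rho=2^m,\quad D=\rho^\nu,\quad \eta=\frac1{9D},\quad R=\nu m+6,\quad r_0=(\nu-1)m,\quad \Gamma=8(R+1).
\]
Thus $\rho=O(d^{1/\nu})$, $2^R=64D$, $2^{r_0}=D/\rho$ and $\Gamma\le\rho$.

An epoch keeps a weight vector $w\in\RR^n_+$ that only decreases, and a matrix $L$ of recorded costs. It proceeds in \emph{steps}. A \emph{projection step} changes $w$ and uses no rounds. A \emph{play step} uses some rounds and leaves $w$ unchanged. We call the procedure \textbf{P}rojection \textbf{F}iltering (PF). It is given in Algorithm~\ref{alg:epoch}, and the terms \emph{overloaded} and \emph{flagged} are defined after it.

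\begin{algorithm}[H]
\caption{PF-Epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w\in\Delta_n$. Set $L=0$, and set $\mu^r=\mu^{\mathrm{init}}$ for $0\le r<r_0$.
\WHILE{$\|w\|_1\ge3/4$}
\IF{$Lw\notin W$}
\STATE \textit{Projection step:} let $a=\mathrm{Dir}(Lw)$, and set $w(j)\leftarrow w(j)\,(1-\eta\ip a{Le_j})$ for all $j$.
\ELSE
\REPEAT
\STATE \textit{Play step, next round $t$:} let $w_t=w$, and let $p_t$ be $w_t$ with the entries of overloaded or flagged actions set to zero.
\STATE Play $x_t=p_t/\|p_t\|_1$, observe $C_t$, and set $L\leftarrow L+\tC_t$.
\UNTIL{the sum of $\|\tC_tw_t\|_1$ over the rounds of this step is at least $1/4$}
\ENDIF
\STATE For each $r<r_0$ for which a right block of level $r$ has just ended, update $\mu^r$ by \eqref{eq:update}.
\ENDWHILE
\STATE \textbf{Return} $w/\|w\|_1$. (The epoch also stops if the rounds run out.)
\end{algorithmic}
\end{algorithm}

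\paragraph{Blocks}
For $0\le r\le R$, split the steps into consecutive \emph{level-$r$ blocks} of $2^r$ steps. We write $t\in I$ if round $t$ is played during block $I$, and $w^I$ for the weights at the end of $I$. The blocks of each level are alternately \emph{left} and \emph{right}, starting with a left block. For a left block $I$ followed by the right block $I'$, let
\[
\delta_I=w^I-w^{I'}.
\]
This is the weight removed just after $I$.

\paragraph{Overloaded Actions}
At the start of round $t$, action $j$ is \emph{overloaded} if either of the following holds:
\begin{itemize}
\item $\|Le_j\|_1\ge8D$;
\item for some $r\le R$, the sum of $\|\tC_se_j\|_1$ over the earlier rounds $s$ of the current level-$r$ block is at least $\Gamma2^r$.
\end{itemize}
The matrix $\tC_t$ is $C_t$ with the overloaded columns set to zero. The matrix $P_t$ is $\tC_t$ with the flagged columns also set to zero. Hence $C_tp_t=P_tw_t$ and $P_t\le\tC_t\le C_t$.

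\paragraph{Flagged Actions}
A \emph{test} $f$ is a sequence of linear aggregations $f_t\in[0,1]^d$, each determined before round $t$. Every level $r<r_0$ keeps weights $\mu^r_f$ on a finite family of tests. Let $\varepsilon_r=\Gamma2^r/D$, so that $\varepsilon_r\le\Gamma/\rho\le1$.

Level $r$ flags actions only during its left blocks. In such a block $I$, each test keeps a vector $\ell_{f,t}\in\RR^n_+$, which is zero at the first round. The test \emph{stops} at the first round $t\in I$ with $\ip{\ell_{f,t}}{w_t}\ge1/(4\varepsilon_r)$. Let $I_f$ be the set of rounds of $I$ before it stops. Then
\[
\ell_{f,t}(j)=\sum_{s\in I_f,\ s<t}\ip{f_s}{\tC_se_j},\qquad
\bar\ell_t=\sum_f\pi_f\,\ell_{f,t},\qquad \pi=\mu^r/\|\mu^r\|_1.
\]
Action $j$ is \emph{flagged} in round $t$ if $\bar\ell_t(j)>\Gamma\ip{\bar\ell_t}{w_t}$ at some level. When $I'$ ends, level $r$ updates
\begin{equation}\label{eq:update}
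\mu^r_f\leftarrow\mu^r_f\,(1+\hat g_f(I))\,(1-\varepsilon_r\hat b_f(I)),
\end{equation}
where
\[
\hat g_f(I)=\min\Big\{1,\sum_{t\in I_f}\ip{f_t}{P_t\delta_I}\Big\},\qquad
\hat b_f(I)=\max_{t\in I}\ip{\ell_{f,t}}{w_t}.
\]
A maximum over no rounds is zero.

\paragraph{The Tests}
For $\nu=3$ we use only the tests (T1) below. For $\nu=4$ we use two more kinds, which need some notation.

Let $k\in\{1,2,4,\dots,\rho/2\}$. A \emph{$k$-window} is a block of $k\rho^3$ steps, so the first $2^R$ steps contain $64\rho/k$ of them. A round $t$ in a $k$-window $U$ is \emph{$k$-early for coordinate $i$} if
\[
\sum_{s\in U,\ s<t}(\tC_sw_s)_i<\rho,
\]
and it is \emph{$k$-late for $i$} otherwise. For $a\in\cA$, and for $y\ge0$ with $\|y\|\le1$, define
\[
S_k(a)=\Big\{i:\frac1{2k\rho}<a_i\le\frac1{k\rho}\Big\},\qquad Y(y)=\{i:y_i\ge\rho\}.
\]
Since $\ip ay\le1$, we have $|S_k(a)\cap Y(y)|\le2k$. By Lemma~\ref{lem:cuts}, there is a family $\cZ_k$ of subsets of $[d]$ with $\ln|\cZ_k|\le2k\log^2(d+1)$ such that, for every such pair $(a,y)$,
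\begin{equation}\label{eq:cut}
S_k(a)\subseteq Z\quad\text{and}\quad Z\cap Y(y)\subseteq S_k(a)\qquad\text{for some }Z\in\cZ_k.
\end{equation}
The tests are as follows.
\begin{itemize}
\item[(T1)] For each coordinate $i$: $f_t=e_i/\rho$.
\item[(T2)] For each $k$ and $i$: $f_t=e_i/(2\rho)$ if $t$ is $k$-early for $i$, and $f_t=0$ otherwise.
\item[(T3)] For each $k$, each $k$-window $U$ and each $Z\in\cZ_k$: $f_t(i)=1/(k\rho)$ if $t\in U$, $i\in Z$ and $t$ is $k$-late for $i$, and $f_t(i)=0$ otherwise.
\end{itemize}
The prior $\mu^{\mathrm{init}}$ is a probability vector. It gives equal mass to the group (T1) and to the groups (T2) and (T3) for each $k$, and it is uniform within each group. Therefore
\begin{equation}\label{eq:prior}
\ln(1/\mu^{\mathrm{init}}_f)=O(m)\ \text{ for (T1) and (T2)},\qquad \ln(1/\mu^{\mathrm{init}}_f)=O(km^2)\ \text{ for (T3)}.
\end{equation}

\begin{theorem}[One Epoch]\label{thm:epoch}
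Under \eqref{eq:norm} and \eqref{eq:small}, Algorithm~\ref{alg:epoch} is well defined and makes at most $1/\eta$ projection steps. Its total cost $\|\sum_tC_tx_t\|$ is $O(\rho m^4)$ if $\nu=4$, and $O(\rho m^2)$ if $\nu=3$.
\end{theorem}

The proof is in Appendix~\ref{app:epoch}. Informally, the projections keep $\|Lw\|\le1$, so the only danger is cost charged to weight that is removed later. We sort this cost by the delay before the removal. Long delays give $O(\rho)$ pieces, each of norm at most one. Short delays account for only about a $1/\rho$ fraction of the total $\ell_1$ cost. Against a fixed $a\in\cA$, that fraction is harmless on the small entries of $a$, and (T1) protects the large entries. This gives the exponent $1/3$.

The tests (T3) handle the entries in between and save one more factor of $\rho$. The set $S_k(a)$ is unknown, but it lies in a set $Z$ that has a short description and carries little cost. We can afford to hedge over all such sets.

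\section{General Algorithm and Its Optimality}

\subsection{Full-Information Algorithm}

Suppose that $\|C_te_j\|\le G$ for a known number $G$. Algorithm~\ref{alg:full} guesses an upper bound $B$ on $\OPT$ and chains epochs together. Completing too many epochs proves that the guess was too small.

\begin{algorithm}[H]
\caption{PF}\label{alg:full}
\begin{algorithmic}[1]
\STATE Rescale the coordinates so that \eqref{eq:norm} holds. Set $E=\lceil\log_{4/3}(2n)\rceil$ and $B=2dG$.
\WHILE{rounds remain}
\STATE Set $w$ to the uniform distribution.
\STATE Repeat $E$ times: $w\leftarrow\text{PF-Epoch}(w)$, run on the costs $C_t/(2EB)$.
\STATE Set $B\leftarrow2B$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Full Information]\label{thm:full}
For every monotone norm and every sequence of nonnegative matrices with $\|C_te_j\|\le G$, the deterministic Algorithm~\ref{alg:full} satisfies
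\begin{equation}\label{eq:full}
\Big\|\sum_{t=1}^TC_tx_t\Big\|\le\alpha\,\max\{\OPT,\ dG\}.
\end{equation}
Here $\alpha=O(d^{1/4}\log^4(2d)\log^2n)$ for $\nu=4$, and $\alpha=O(d^{1/3}\log^2(2d)\log^2n)$ for $\nu=3$.
\end{theorem}

For $\nu=3$ there are $d$ tests per level, and at most $9D=O(d)$ projection steps occur between two rounds. After the initial rescaling, each round therefore takes $\mathrm{poly}(n,d)$ arithmetic operations and $O(d)$ projections onto $W$.

When there are few actions, an elementary rule does better.

\begin{proposition}[Few Actions]\label{prop:few}
There is a deterministic full-information algorithm that satisfies \eqref{eq:full} with $\alpha=O(n\log n)$.
\end{proposition}

\subsection{Bandit Algorithm}

Multiply the norm by a constant so that $\|\one\|=1$ in the original coordinates. Take any full-information algorithm that satisfies \eqref{eq:full} with $\alpha\ge1$. When it proposes $x_t$, draw $j_t$ from $q_t=(1-\gamma)x_t+\gamma\one/n$, and feed it the matrix
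\[
\widehat C_t=C_te_{j_t}e_{j_t}^\top/q_t(j_t).
\]

\begin{theorem}[Bandit Feedback]\label{thm:bandit}
Let $\delta\in(0,1)$, $\lambda=d+\ln(nd/\delta)$, $\gamma=\min\{1,\sqrt{\alpha n\lambda/T}\}$ and $G=n/\gamma$. Against any adaptive adversary, with probability at least $1-\delta$,
\[
\Big\|\sum_{t=1}^TC_te_{j_t}\Big\|\le2\alpha\,\OPT+4\sqrt{\alpha n\lambda T}.
\]
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $h\ge1$ be an integer, $n\ge2h$ and $d\ge2h^4\lceil\log(2h)\rceil$. There is a monotone norm on $\RR^d$ and a number $c>0$ with the following property. For every $T$ divisible by $h$, there is a distribution over cost sequences such that $\OPT\le cT$ always, while every randomized learner has
\[
\EE\Big\|\sum_{t=1}^TC_te_{j_t}\Big\|\ge\frac h{14}\,cT.
\]
This holds even if the learner sees $C_t$ before choosing $j_t$.
\end{theorem}

Together, the upper and lower bounds answer Question 2.

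\begin{corollary}[Optimal Ratio]\label{cor:main}
For all $n\ge2$ and $d\ge1$,
\[
\frac{\min\{n,d^{1/4}\}}{56\,(\log n)^{1/4}}\ \le\ \alpha^*(n,d)\ \le\ O\big(\min\{n,d^{1/4}\}\,\log^6n\big).
\]
\end{corollary}

\section{Conclusion}

We determined the competitive ratio of bandits with vector costs under arbitrary monotone norms, up to powers of $\log n$. General norms are polynomially harder than symmetric ones. With polynomially many actions, they are also quadratically easier than the $\sqrt d$ barrier for surrogate norms suggests. The upper bound comes from projecting onto the true target set and controlling the weight that the projections remove.

Three questions remain. First, can the exponent $1/4$ be reached in polynomial time? Our polynomial-time variant gives $1/3$. Second, what is the exact power of $\log n$? It matters when $n$ is exponential in a power of $d$, where our bounds are no longer tight. Third, can the dependence on $d$ in the additive term of Theorem~\ref{thm:bandit} be reduced?

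\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:epoch}}\label{app:epoch}

We first record the invariants of an epoch.

\begin{lemma}\label{lem:inv}
The following hold throughout Algorithm~\ref{alg:epoch}.
\begin{enumerate}
\item[(a)] For each $j$ we have $\|Le_j\|_1\le9D$, and $\sum_{t\in I}\|\tC_te_j\|_1\le2\Gamma2^r$ for every level-$r$ block $I$.
\item[(b)] The vector $w$ is nonnegative and nonincreasing, and $\|Lw\|\le1$. A projection step lowers $\|w\|_1$ by an amount in $[\eta/2,\eta]$.
\item[(c)] In every round, $\|p_t\|_1\ge1/3$.
\item[(d)] There are at most $1/\eta$ projection steps, and fewer than $2^R$ steps in total.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A column is recorded only while it is below its thresholds, and one round adds at most $1/4$ to its $\ell_1$ norm.

(b) A play step starts with $\|Lw\|\le1/2$. By its stopping rule and \eqref{eq:small}, it adds to $Lw$ a vector of $\ell_1$ norm at most $1/2$. By \eqref{eq:norm}, that vector has norm at most $1/2$.

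In a projection step, $0\le\ip a{Le_j}\le\|Le_j\|\le\|Le_j\|_1\le1/\eta$. So $w$ stays nonnegative and does not increase. The weight removed is $\eta\ip a{Lw}$, and $1/2\le\ip a{Lw}\le1$ by Lemma~\ref{lem:dir}.

(c) We have $\|w_t\|_1\ge3/4$, and we apply Markov's inequality three times.
\begin{itemize}
\item By \eqref{eq:norm} and (b), $\|Lw_t\|_1\le d\le D$. So the actions with $\|Le_j\|_1\ge8D$ have weight at most $1/8$.
\item If $I$ is the current level-$r$ block, then
\[
\sum_jw_t(j)\sum_{s\in I,\,s<t}\|\tC_se_j\|_1\le\sum_{s\in I,\,s<t}\|\tC_sw_s\|_1\le2^r/2.
\]
So level $r$ overloads weight at most $1/(2\Gamma)$, and the $R+1$ levels together overload at most $1/16$.
\item Each level flags weight at most $1/\Gamma$. (If $\ip{\bar\ell_t}{w_t}=0$, the flagged actions have weight zero.) All levels together flag at most $1/8$.
\end{itemize}
At least $3/4-5/16>1/3$ remains.

(d) Every projection step starts with $\|w\|_1\ge3/4$ and removes at least $\eta/2$. So there are at most $1/(2\eta)+1\le1/\eta=9D$ of them. By (a), and since $w$ starts in $\Delta_n$ and only decreases, $\sum_t\|\tC_tw_t\|_1\le9D$. So there are at most $36D+1$ play steps. The total is less than $64D$.
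\end{proof}

For the analysis, pad the epoch to $2^R$ steps with empty steps that do not change $w$ or $L$. Part (b) gives, for the left blocks $I$ of any level $r$,
\begin{equation}\label{eq:delta}
\|\delta_I\|_1\le2^r/D,\qquad\sum_I\|\delta_I\|_1\le1,\qquad0\le\delta_I\le w^I\le w_t\quad(t\in I).
\end{equation}

For a test $f$ and a left block $I$, define the versions of $\hat g$ and $\hat b$ without stopping:
\[
g_f(I)=\min\Big\{1,\sum_{t\in I}\ip{f_t}{P_t\delta_I}\Big\},\qquad
b_f(I)=\max_{t\in I}\sum_{s\in I,\,s<t}\ip{f_s}{\tC_sw_t}.
\]
Clearly $\hat b_f(I)\le b_f(I)$. Since $w$ is nonincreasing,
\begin{equation}\label{eq:budget}
b_f(I)\le\sum_{t\in I}\ip{f_t}{\tC_tw_t}.
\end{equation}

\begin{lemma}\label{lem:test}
For every level $r<r_0$ and every test $f$,
\[
\sum_Ig_f(I)\le2\ln(1/\mu_f^{\mathrm{init}})+2+7\varepsilon_r\sum_Ib_f(I),
\]
where both sums run over the left blocks of level $r$.
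\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_r$ and fix a left block $I$. The quantity $\ip{\ell_{f,t}}{w_t}$ grows by at most $1/4$ per round, and it does not grow after $f$ stops. Hence
\[
\hat b_f(I)\le\frac1{4\varepsilon}+\frac14\le\frac1{2\varepsilon}.
\]
In particular, the update \eqref{eq:update} keeps the test weights positive.

Fix an action $j$, and let $t$ be the last round of $I$ in which $j$ is not flagged. Column $j$ of $P_s$ is zero in the later rounds $s\in I$. Therefore
\[
\sum_f\pi_f\sum_{s\in I_f}\ip{f_s}{P_se_j}\le\bar\ell_t(j)+\frac14\le\Gamma\ip{\bar\ell_t}{w_t}+\frac14\le\Gamma\sum_f\pi_f\hat b_f(I)+\frac14.
\]
If there is no such round, the left side is zero. Multiply by $\delta_I(j)$, sum over $j$, and use $\Gamma\|\delta_I\|_1\le\varepsilon$. This gives
\[
\sum_f\pi_f\hat g_f(I)\le\varepsilon\sum_f\pi_f\hat b_f(I)+\|\delta_I\|_1.
\]
Since $(1+\hat g)(1-\varepsilon\hat b)\le1+\hat g-\varepsilon\hat b$, the update multiplies $\|\mu^r\|_1$ by at most $1+\|\delta_I\|_1$. By \eqref{eq:delta}, $\ln\|\mu^r\|_1\le1$ at the end of the epoch.

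We have $\ln(1+z)\ge z\ln2$ on $[0,1]$, and $\ln(1-z)\ge-2z$ on $[0,1/2]$. Applied to the final weight of $f$, these give
\[
\ln\mu_f^{\mathrm{init}}+\ln2\cdot\sum_I\hat g_f(I)-2\varepsilon\sum_I\hat b_f(I)\le1.
\]
Hence $\sum_I\hat g_f(I)\le2\ln(1/\mu_f^{\mathrm{init}})+2+3\varepsilon\sum_I\hat b_f(I)$.

If $f$ does not stop in $I$, then $g_f(I)=\hat g_f(I)$. If it stops, then $g_f(I)\le1\le4\varepsilon\hat b_f(I)$. In both cases $g_f(I)\le\hat g_f(I)+4\varepsilon\hat b_f(I)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:epoch}]
By Lemma~\ref{lem:inv}(c), $\sum_tC_tx_t\le3\sum_tP_tw_t$. We bound the right side.

\paragraph{Decomposition by delay.}
Let $I_r(t)$ be the level-$r$ block containing round $t$. A play step does not change $w$, so $w_t=w^{I_0(t)}$. The difference $w^{I_r(t)}-w^{I_{r+1}(t)}$ equals $\delta_{I_r(t)}$ if $I_r(t)$ is a left block, and it is zero otherwise. Telescoping gives
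\begin{equation}\label{eq:decomp}
\sum_tP_tw_t=\sum_{I\text{ of level }r_0}\ \sum_{t\in I}P_tw^I\ +\ \sum_{r=0}^{r_0-1}V_r,
\end{equation}
where
\[
V_r=\sum_{I\text{ left, of level }r}v_I,\qquad v_I=\sum_{t\in I}P_t\delta_I.
\]
For any block $I$, the vector $\sum_{t\in I}\tC_tw^I$ is at most the value of $Lw$ at the end of $I$. By Lemma~\ref{lem:inv}(b), monotonicity and \eqref{eq:delta},
\begin{equation}\label{eq:unit}
\Big\|\sum_{t\in I}\tC_tw^I\Big\|\le1\quad\text{for every block }I,\qquad\|v_I\|\le1\quad\text{for every left block }I.
\end{equation}
There are $64\rho$ blocks of level $r_0$, so the first term of \eqref{eq:decomp} has norm at most $64\rho$.

Now fix $r<r_0$ and $a\in\cA$. We bound $\ip a{V_r}$ by splitting the coordinates according to the size of $a_i$. From here on, $I$ ranges over the left blocks of level $r$.

\paragraph{Small entries: $a_i\le\rho^2/D$.}
By Lemma~\ref{lem:inv}(a) and \eqref{eq:delta},
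\[
\|V_r\|_1\le2\Gamma2^r\sum_I\|\delta_I\|_1\le\Gamma D/\rho.
\]
These coordinates therefore contribute at most $\Gamma\rho=O(\rho m)$.

\paragraph{Large entries: $a_i>1/\rho$.}
For such a coordinate, every $y\ge0$ with $\|y\|\le1$ has $y_i\le1/a_i<\rho$. Let $f$ be the test (T1) for $i$. By \eqref{eq:unit}, $g_f(I)=v_I(i)/\rho$. Also $b_f(I)\le1$, because $\sum_{s\in I,\,s<t}\tC_sw_t$ is at most the value of $Lw$ at the start of round $t$.

There are at most $64D/2^r$ blocks, so $\varepsilon_r\sum_Ib_f(I)\le64\Gamma$. Lemma~\ref{lem:test} and \eqref{eq:prior} give $V_r(i)=O(\rho m)$. By \eqref{eq:norm}, $\|a\|_1=\ip a\one\le1$. So these coordinates contribute $O(\rho m)$.

If $\nu=3$, then $\rho^2/D=1/\rho$, and the two cases cover all coordinates. Thus $\|V_r\|=O(\rho m)$, and summing over the $O(m)$ levels proves the theorem for $\nu=3$.

Let $\nu=4$. The remaining coordinates are partitioned by the $m$ sets $S_k(a)$. Fix $k$ and write $S=S_k(a)$. Each block $I$ lies inside one $k$-window. For $i\in S$, we split $V_r(i)$ into the terms from $k$-early rounds and the terms from $k$-late rounds.

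\paragraph{Middle entries, early rounds.}
Let $f$ be the test (T2) for $(k,i)$. In one $k$-window, the early rounds for $i$ have total load $\sum(\tC_tw_t)_i\le\rho+1/4\le2\rho$. So $\sum_{t\in U}\ip{f_t}{\tC_tw_t}\le1$ for every $k$-window $U$. This has two consequences.
\begin{itemize}
\item By \eqref{eq:delta}, the truncation at $1$ in $g_f(I)$ has no effect. Hence the early part of $V_r(i)$ equals $2\rho\sum_Ig_f(I)$.
\item By \eqref{eq:budget}, $\varepsilon_r\sum_Ib_f(I)\le(\Gamma/\rho)(64\rho/k)\le64\Gamma$.
\end{itemize}
Lemma~\ref{lem:test} shows that the early part of $V_r(i)$ is $O(\rho m)$. Since $\|a\|_1\le1$, the early rounds contribute $O(\rho m)$ on $S$.

\paragraph{Middle entries, late rounds.}
Fix a $k$-window $U$, and let
\[
y=\sum_{t\in U}\tC_tw^U,\qquad\bar y=\sum_{t\in U}\tC_tw_t\ \ge\ y.
\]
By \eqref{eq:unit}, $\|y\|\le1$. During $U$, each action records $\ell_1$ cost at most $2\Gamma k\rho^3$, and the total weight removed is at most $k\rho^3\eta\le k/\rho$. Hence
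\begin{equation}\label{eq:gap}
\|\bar y-y\|_1\le2\Gamma k^2\rho^2.
\end{equation}

Choose $Z\in\cZ_k$ for the pair $(a,y)$ as in \eqref{eq:cut}, and let $f$ be the test (T3) for $(k,U,Z)$. The late rounds for a coordinate $i$ have total load $\sum(\tC_tw_t)_i\le\max\{\bar y_i-\rho,0\}$. We bound this load in two cases.
\begin{itemize}
\item If $i\in Z\setminus S$, then $y_i<\rho$ by \eqref{eq:cut}, so the load is at most $\bar y_i-y_i$.
\item If $i\in S$, the load is at most $y_i+(\bar y_i-y_i)$. Moreover $\sum_{i\in S}y_i/(k\rho)\le2\ip ay\le2$.
\end{itemize}
Together with \eqref{eq:budget} and \eqref{eq:gap}, this gives
\[
\sum_Ib_f(I)\le\sum_{t\in U}\ip{f_t}{\tC_tw_t}\le2+\frac{\|\bar y-y\|_1}{k\rho}\le2+2\Gamma k\rho.
\]
Since $\varepsilon_r\le\Gamma/\rho$, Lemma~\ref{lem:test} and \eqref{eq:prior} yield $\sum_Ig_f(I)=O(km^2)$.

For a block $I$ inside $U$, the late contribution on $S$ is
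\[
\sum_{t\in I}\ \sum_{i\in S:\ t\text{ is }k\text{-late for }i}a_i\,(P_t\delta_I)_i.
\]
It is at most $\ip a{v_I}\le1$, by \eqref{eq:unit}. It is also at most $\sum_{t\in I}\ip{f_t}{P_t\delta_I}$, because $S\subseteq Z$ and $a_i\le1/(k\rho)$ on $S$. So it is at most $g_f(I)$. Each window therefore contributes $O(km^2)$, and the $64\rho/k$ windows together contribute $O(\rho m^2)$.

\paragraph{Combining the bounds.}
Summing over the $m$ values of $k$ gives $\ip a{V_r}=O(\rho m^3)$ for every $a\in\cA$. Hence $\|V_r\|=O(\rho m^3)$. Summing over the $3m$ levels in \eqref{eq:decomp} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}

\begin{proof}
Call the part of the execution with a fixed $B$ a \emph{run}. Rescaling the coordinates does not change the norm of any cost vector. By \eqref{eq:norm}, the columns passed to an epoch have $\ell_1$ norm at most $dG/(2EB)\le1/4$. So \eqref{eq:small} holds.

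We claim that a run with $B\ge\OPT$ cannot complete $E$ epochs. Let $x^*$ attain $\OPT$. Let $s(j)\in[0,1]$ be the product of all factors $1-\eta\ip a{Le_j}$ applied to action $j$ so far in the run. Initially $s=\one$, and $w$ is always proportional to $s$.

The matrix $L$ is at most $\sum_{t=1}^TC_t/(2EB)$. So one projection step lowers $\ip{x^*}s$ by at most
\[
\eta\ip a{Lx^*}\le\eta\,\frac{\OPT}{2EB}\le\frac\eta{2E}.
\]
An epoch has at most $1/\eta$ projection steps. After $E$ epochs we would thus have $\|s\|_1\ge\ip{x^*}s\ge1/2$. But each completed epoch multiplies $\|s\|_1$ by less than $3/4$, so we would also have $\|s\|_1<n(3/4)^E\le1/2$. This contradiction proves the claim.

The last guess is therefore at most $2\max\{\OPT,dG\}$, and the guesses sum to at most $4\max\{\OPT,dG\}$. Let $\Lambda$ be the bound of Theorem~\ref{thm:epoch}. A run with guess $B$ costs at most $E\cdot\Lambda\cdot2EB$ in the original units. So \eqref{eq:full} holds with $\alpha=8E^2\Lambda$. Finally, $E=O(\log n)$, $\rho=O(d^{1/\nu})$ and $m=O(\log(2d))$.
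\end{proof}

\subsection{Proof of Proposition \ref{prop:few}}

\begin{proof}
Start with $B=G$. In a run with guess $B$, play uniformly on the set $J$ of actions whose total cost since the start of the run has norm at most $nB$. When $J$ becomes empty, double $B$ and start a new run.

Some action has $x^*(j)\ge1/n$, and by monotonicity its total cost has norm at most $n\,\OPT$. So $J$ never becomes empty once $B\ge\OPT$.

Within a run, order the actions by the time they leave $J$, latest first. The $k$-th action has probability at most $1/k$ whenever it is played. Its cost while in $J$ has norm at most $nB+G\le2nB$. So the run costs at most $2nB\sum_{k\le n}1/k$. Summing over the guesses gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bandit}}

\begin{proof}
If $\gamma=1$, the cost is at most $T\le\sqrt{\alpha n\lambda T}$. Assume $\gamma<1$.

Each entry $\widehat C_t(i,j)$ lies in $[0,G]$ and has conditional mean $C_t(i,j)$. Since $\exp(z)\le1+2z$ on $[0,1]$, the process
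\[
\exp\Big(\frac1G\sum_{s\le t}\big(\widehat C_s(i,j)-2C_s(i,j)\big)\Big)
\]
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sum_t\widehat C_t(i,j)\le2\sum_tC_t(i,j)+G\ln(nd/\delta)\qquad\text{for all }i,j.
\]
On this event, since $\|\one\|=1$,
\[
\min_{x\in\Delta_n}\Big\|\sum_t\widehat C_tx\Big\|\le2\,\OPT+G\ln(nd/\delta),\qquad
\Big\|\sum_t\widehat C_t\one/n\Big\|\le2T+G\lambda.
\]
The columns of $\widehat C_t$ have norm at most $G$, so \eqref{eq:full} applies to the estimated matrices. Also $C_te_{j_t}=\widehat C_tq_t$. Therefore
\[
\Big\|\sum_tC_te_{j_t}\Big\|\le\alpha(2\,\OPT+G\lambda)+\gamma(2T+G\lambda)\le2\alpha\,\OPT+2\alpha G\lambda+2\gamma T.
\]
Finally, $\alpha G\lambda=\gamma T=\sqrt{\alpha n\lambda T}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It suffices to treat $n=2h$ and $d=2h^4\lceil\log(2h)\rceil$. Additional actions can be copies of action $1$. Additional objectives can have zero cost and enter only the $\ell_\infty$ term of the norm below.

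Let $M=h\lceil\log n\rceil$ and $Q=hn$. Identify the objectives with $[h]\times[M]\times[Q]$, which has exactly $d$ elements.

\paragraph{A random code.}
Give each string $\sigma\in[n]^s$, for $1\le s\le h$, an independent uniform codeword $c_\sigma\in[Q]^M$. Let $z_\sigma\in\{0,1\}^d$ be the indicator of the set $\{(s,u,c_\sigma(u)):u\in[M]\}$. Then $\ip{z_\sigma}{z_\sigma}=M$, and strings of different lengths have disjoint supports.

For $\omega\in[n]^h$, let $\omega_{\le s}$ and $\omega_{<s}$ be its prefixes of lengths $s$ and $s-1$. For $\omega,\omega'\in[n]^h$, define
\[
X(\omega,\omega')=\sum_{s=1}^h\ \sum_{j:\ (\omega_{<s},j)\ne\omega'_{\le s}}\ip{z_{(\omega_{<s},j)}}{z_{\omega'_{\le s}}}.
\]
The strings $(\omega_{<s},j)$ in this sum are distinct from each other and from all prefixes of $\omega'$. Condition on the codewords of those prefixes. Then $X(\omega,\omega')$ is a sum of at most $hnM$ independent Bernoulli variables with mean $1/Q$, so its mean is at most $M$. The Chernoff bound gives
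\[
\Pr[X(\omega,\omega')\ge6M]\le(\mathrm e/6)^{6M}\le2^{-6M}.
\]
There are $n^{2h}\le2^{2M}$ pairs. We can therefore fix codewords for which $X(\omega,\omega')<6M$ for all pairs.

\paragraph{The norm and the costs.}
Let $a_\omega=\sum_{s=1}^hz_{\omega_{\le s}}$, and define the monotone norm
\[
\|y\|=\max\Big\{\|y\|_\infty,\ \max_{\omega'\in[n]^h}\ip{a_{\omega'}}{|y|}\Big\}.
\]
Draw $\omega$ uniformly from $[n]^h$. Divide the rounds into $h$ phases of $\tau=T/h$ rounds. In every round of phase $s$, action $j$ has cost $z_{(\omega_{<s},j)}$.

\paragraph{The learner.}
The symbol $\omega_s$ is independent of all the costs up to the end of phase $s$. So the learner plays action $\omega_s$ in $\tau/n$ rounds of phase $s$, in expectation. Each such round adds $M$ to the inner product of its total cost with $a_\omega$. Its expected norm is thus at least $hM\tau/n=M\tau/2$.

\paragraph{The benchmark.}
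Let $x^*$ be uniform on $J=[n]\setminus\{\omega_1,\dots,\omega_h\}$, a set of at least $h$ actions. Let $y=\sum_tC_tx^*$, and fix any $\omega'$.

Suppose $(\omega_{<s},j)=\omega'_{\le s}$ with $j\in J$. Then $j\ne\omega_s$, so $s$ is the first position where $\omega$ and $\omega'$ differ. Hence this happens for at most one pair $(s,j)$, and
\[
\ip{a_{\omega'}}y\le\frac\tau h\big(M+X(\omega,\omega')\big)\le\frac{7M\tau}h.
\]
Each objective receives cost in only one phase, so $\|y\|_\infty\le\tau\le7M\tau/h$. Therefore $\OPT\le cT$ with $c=7M/h^2$, while $M\tau/2=(h/14)\,cT$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:bandit} with $\delta=1/T$. The failure event adds at most $1$ to the expected cost. If $d\le n^4$, use Theorem~\ref{thm:full} with $\nu=4$, and note that $\log(2d)=O(\log n)$. If $d>n^4$, use Proposition~\ref{prop:few}.

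For the lower bound, let $\xi=\min\{n,d^{1/4}\}/(2(\log n)^{1/4})$. If $\xi<1$, the claim follows from $\alpha^*\ge1$, which the all-ones costs show. Otherwise let $h=\lfloor\xi\rfloor\ge\xi/2$. Then $2h\le n$, and
\[
2h^4\lceil\log(2h)\rceil\le2\cdot\frac d{16\log n}\cdot2\log n\le d.
\]
Theorem~\ref{thm:lower} with $T\to\infty$ gives $\alpha^*\ge h/14\ge\xi/28$.
\end{proof}

\section{Auxiliary Lemmas}

The three lemmas below are known. We include their proofs for completeness.

\begin{lemma}[\citealp{Loz69}]\label{lem:scale}
For every monotone norm on $\RR^d$ there is $u>0$ such that
\[
\|y\|\le\max_i|y_i|/u_i\qquad\text{and}\qquad\sum_i|y_i|/u_i\le d\,\|y\|\qquad\text{for all }y.
\]
Thus \eqref{eq:norm} holds in the coordinates $y_i/u_i$.
\end{lemma}

\begin{proof}
Let $u$ maximize $\sum_i\ln u_i$ over $\{u>0:\|u\|\le1\}$. The first inequality follows from monotonicity. First-order optimality gives $\sum_i(y_i-u_i)/u_i\le0$ for every $y\ge0$ with $\|y\|\le1$, which is the second.
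\end{proof}

\begin{lemma}\label{lem:dir}
If $y\ge0$ and $y\notin W$, then $\mathrm{Dir}(y)\in\cA$ and $\ip{\mathrm{Dir}(y)}y\ge1/2$.
\end{lemma}

\begin{proof}
Let $z=\Pi_W(y)$ and $g=y-z\ne0$. Clipping each $z_i$ to $[0,y_i]$ keeps $z$ in $W$ and does not increase its distance to $y$. The projection is unique, so $0\le z\le y$ and $g\ge0$.

The optimality condition for the projection says that $\ip gz=\max_{z'\in W}\ip g{z'}$, and this maximum is positive. So $a=g/(2\ip gz)$ has maximum $1/2$ over $W$, which means that $a\in\cA$. Finally, $\ip ay=\ip az+\ip ag\ge1/2$.
\end{proof}

\begin{lemma}[after \citealp{AHHM21}]\label{lem:cuts}
Let $\cS$ and $\cY$ be families of subsets of $[d]$ with $|S\cap Y|\le v$ for all $S\in\cS$ and $Y\in\cY$. There is a family $\cZ$ with $|\cZ|\le(d+1)^{v\log(d+1)}$ such that, for every pair $(S,Y)$, some $Z\in\cZ$ satisfies $S\subseteq Z$ and $Z\cap Y\subseteq S$.
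\end{lemma}

\begin{proof}
Associate with $(S,Y)$ the partial labeling that is $1$ on $S$, is $0$ on $Y\setminus S$, and is undefined elsewhere. A set $H$ of such labelings \emph{shatters} $V\subseteq[d]$ if every $0/1$ pattern on $V$ is realized by a member of $H$ defined on all of $V$. Let $s(H)$ be the number of shattered sets. It is at least $1$ whenever $H$ is nonempty.

The all-ones and all-zeros patterns show that a shattered set lies in some $S$ and in some $Y$. So it has size at most $v$, and $s(H)\le(d+1)^v$.

Let $H_{i,b}$ consist of the members of $H$ with label $b$ at $i$. A set shattered by $H_{i,0}$ or by $H_{i,1}$ omits $i$ and is shattered by $H$. If $V$ is shattered by both, then $H$ also shatters $V\cup\{i\}$. Hence
\[
s(H)\ge s(H_{i,0})+s(H_{i,1}).
\]

Fix a target labeling, and start with $H$ equal to the set of all labelings. For $i=1,\dots,d$, predict the bit $b$ with the larger value of $s(H_{i,b})$, breaking ties toward $0$. If the target has label $1-b$ at $i$, call $i$ a mistake, output $1-b$, and replace $H$ by $H_{i,1-b}$. Otherwise output $b$ and keep $H$.

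The target stays in $H$, and each mistake at least halves $s(H)$. So there are at most $v\log(d+1)$ mistakes. The output extends the target and is determined by the set of mistakes. Let $\cZ$ consist of the sets of ones of all possible outputs.
\end{proof}

\end{document}
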